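# Ensembles of $K$-Subspaces Cluster Exactly at Arbitrarily Small Angles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ensemble $K$-subspaces (EKSS) algorithm of Lipor, Hong, Tan and Balzano runs $K$-subspaces (KSS) from many random starts and clusters the resulting co-association matrix. In experiments it separates subspaces that nearly coincide, but its theory covers only the case in which KSS performs no iterations. We prove that with one iteration, EKSS clusters every point correctly however small the principal angles are. The result holds for any number of subspaces in a nondegenerate arrangement, and the noise may be as large as the distance between them. It needs polynomially many points and a number of runs logarithmic in the sample size, and neither requirement grows as the angles shrink. For three or more iterations, with very small clusters discarded, we show that KSS reduces in the small-angle limit to Lloyd's algorithm on $K$ points. This again gives exact recovery. It also gives instances on which the consensus of three runs succeeds, while restarting KSS requires exponentially many runs in $K$.

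## 1. Introduction

The KSS algorithm [2] alternates between assigning points to their nearest subspace and refitting the subspaces by principal component analysis (PCA). A single random run is unreliable. Lipor, Hong, Tan and Balzano [1] therefore proposed to record how often each pair of points is clustered together over many runs, and to apply spectral clustering to that record.

Their guarantees concern EKSS-0, in which the number of iterations is $T=0$. That method estimates a monotone function of the absolute inner products, and it breaks down when the subspaces are close. With $T>0$, their experiments show correct clustering at principal angles as small as $0.001$. They pose the explanation of this behavior, and the analysis of $T>0$ in general, as an open problem.

Our first contribution is a guarantee for the unmodified algorithm with $T=1$ (Theorems 1 and 2). Every off-diagonal entry of the co-association matrix is close to a number that depends only on the two true clusters involved, and these numbers form a positive definite matrix. Exact recovery follows, with requirements that are uniform as the angles tend to zero. No such guarantee is possible for $T=0$ (Proposition 2).

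Our second contribution is an asymptotic analysis of every fixed $T\ge3$ (Theorem 3), which includes the value $T=3$ recommended in [1]. It yields an exponential separation between consensus and restarts (Corollary 1).

Section 2 gives the model and related work, and Section 3 recalls the algorithm. The results are in Section 4, open problems in Section 5, and all proofs in the Appendix.

## 2. Problem Formulation & Related Work

Let $P_1,\dots,P_K$, with $K\ge2$, be the orthogonal projections onto $d$-dimensional subspaces $\mathcal S_1,\dots,\mathcal S_K$ of $\mathbb R^D$. We observe $N$ independent points, of which $N_k=\pi_kN$ have law
$$\mathcal N(0,\Sigma_k),\qquad \Sigma_k=P_k/d+\sigma^2I/D,\qquad 0\le\sigma\le1 .$$
This is the semi-random model with Gaussian coefficients, as in [7]. We write $k(i)$ for the class of $x_i$. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$.

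The *scale* of the problem is
$$\theta=\max\Big\{\sigma,\ \max_{k,l}\|P_k-P_l\|\Big\}>0 .$$
Here $\|P_k-P_l\|$ is the sine of the largest principal angle between $\mathcal S_k$ and $\mathcal S_l$. Let $\bar P=\sum_k\pi_kP_k$, let $\Pi$ project onto its top $d$ eigenvectors, and let $\Pi^\perp=I-\Pi$.

**Definition 1 (Regular arrangement).** For $\Lambda\ge2$, the model is *$\Lambda$-regular* if

- (R1) $\pi_k\ge1/\Lambda$ for all $k$;
- (R2) $\lambda_d(\bar P)-\lambda_{d+1}(\bar P)\ge1/\Lambda$;
- (R3) $\big\|\sum_kc_k\Pi^\perp P_k\Pi\big\|_F\ge\theta\sqrt d\,|\mathbf c|/\Lambda$ for all $\mathbf c\in\mathbb R^K$ with $\sum_kc_k=0$.

None of these conditions bounds $\theta$ from below. Condition (R2) is automatic when $\theta\le1/4$. Condition (R3) says that the subspaces, viewed from their mean and magnified by $1/\theta$, form a nondegenerate simplex. It allows them to intersect in any fixed fraction, less than one, of their dimensions.

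**Example 1 (Equal principal angles).** Let $y_1,\dots,y_K\in\mathbb R^K$ be unit vectors with pairwise inner products $\cos\vartheta\in(0,1)$, and let $\mathcal S_k=y_k\otimes\mathbb R^d$. All principal angles equal $\vartheta$. Take equal class sizes and $\sigma\le\sin\vartheta$. The gap in (R2) is $\cos\vartheta$, and the squared norm in (R3) is at least $d\cos\vartheta(1-\cos\vartheta)|\mathbf c|^2$. The model is therefore $\Lambda$-regular with $\Lambda=\max\{K,2/\cos\vartheta\}$, which stays bounded as $\vartheta\to0$.

### 2.1 Subspace Clustering

The standard semi-random guarantees for sparse and thresholded subspace clustering [4, 5] require the affinity $\|P_kP_l\|_F/\sqrt d$ to be small. The same is true of [1, Theorem 5]. Theorem 4 of [1] allows close subspaces that do not intersect, but it needs exponentially many points in $d$ and a number of runs that depends on the angles.

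The closest later work is by Wang, Liu, So and Balzano [6]. They prove exact recovery by KSS from a spectral initialization, for noiseless data with affinity at most $1/2$. Liu, Wang and Balzano [7] bound the clustering error of global minimizers of the KSS cost. Our results concern random initialization and allow the affinity to approach one at any rate.

Algebraic methods [8, 9] can separate close subspaces under their own nondegeneracy conditions, and we do not claim the first efficient algorithm for doing so. At small angles the model resembles mixed linear regression, where randomly initialized EM is known to converge for two components [10].

### 2.2 Consensus Clustering

Evidence accumulation is due to Fred and Jain [3]. Topchy et al. [11] analyze consensus by modeling the base clusterings as noisy copies of the truth. Here we derive the law of the base clusterings from the algorithm. Exponentially small success probabilities for single runs are known for EM on Gaussian location mixtures [12].

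The proofs use three established ideas. Normal approximation through Laplace eigenfunctions is due to Meckes [13], and [14] proves a closely related limit theorem for random matrices with prescribed spectrum. Comparing two independent initializations on the same data follows the method of [15]. The Hermite expansion of a Gaussian argmax appears in [16].

## 3. Ensemble $K$-Subspaces

We use [1, Algorithm 1] with $\bar K$ candidate subspaces of dimension $d$.

1. In each of $B$ runs, draw $\bar K$ independent uniformly distributed subspaces and assign each point to the nearest one. Then repeat $T$ times: refit each subspace to its cluster by uncentered PCA, and reassign the points.
2. Let $A_{ii'}$ be the fraction of runs in which $x_i$ and $x_{i'}$ end in the same cluster.
3. Keep the $q$ largest entries in each row and column, and symmetrize. The choice $q=N$ leaves $A$ unchanged.
4. Apply spectral clustering [17]: compute the top $K$ eigenvectors of the degree-normalized matrix, scale the rows to unit length, and run $K$-means from farthest-point seeds.

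All runs and iterations use the same data. We write EKSS-1 for the case $T=1$, $q=N$.

## 4. Recovery Guarantees

Throughout, $C$ and $c$ are positive absolute constants. Our standing assumption is that
$$\text{the model is }\Lambda\text{-regular},\qquad 2\le\bar K\le\Lambda,\qquad m:=\min\{d,\,N/d^2\}\ \ge\ (\Lambda\log (ND))^{C_0},\tag{1}$$
where $C_0$ is a sufficiently large absolute constant.

### 4.1 Recovery Guarantees for Cluster Preserving Affinity Matrices

The analysis in [1] rests on affinity matrices that preserve the angles between points. At small scales those angles say little about the labels, so we use a different property.

**Definition 2 (Cluster preserving).** A symmetric matrix $A\in[0,1]^{N\times N}$ is *$(\delta,\lambda)$-cluster preserving* if some $A^\star\in[0,1]^{K\times K}$ with $A^\star\succeq\lambda I$ satisfies $|A_{ii'}-A^\star_{k(i)k(i')}|\le\delta$ for all $i\ne i'$.

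**Proposition 1 (Cluster preserving matrices give correct clustering).** If $A$ is $(\delta,\lambda)$-cluster preserving and $\delta+N^{-1/2}\le(\lambda\pi_{\min}/2)^{C}$, then spectral clustering of $A$ returns the true clusters.

### 4.2 EKSS-1 Recovery Guarantees

**Theorem 1 (EKSS-1 is cluster preserving).** Under (1), with probability at least $1-m^{-c}$, the co-association matrix of EKSS-1 is $(\delta,\Lambda^{-C})$-cluster preserving with
$$\delta=m^{-c}+\sqrt{3\log N/B}.$$

**Theorem 2 (EKSS-1 clusters correctly at every scale).** Under (1), if $B\ge\Lambda^{C_0}\log N$, then EKSS-1 clusters all $N$ points correctly with probability at least $1-m^{-c}$.

Two lemmas describe the mechanism. Rescale a point $x$ by setting
$$u=\sqrt d\,\Pi x,\qquad v=\sqrt d\,\Pi^\perp x/\theta,\qquad \phi(x)=vu^T .$$
In class $k$, the feature $\phi(x)$ has mean $M_k=\Pi^\perp P_k\Pi/\theta$. On matrices of the form $X=\Pi^\perp X\Pi$, define $\mathcal L(X)=X\bar P-\bar PX$, which is invertible by (R2).

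For an initialization $U$, let $\xi_j(x)=\mathbf 1\{\text{candidate } j\text{ is nearest to }x\}-1/\bar K$. Put
$$\omega=\theta\sqrt d+\frac d{\sqrt N},\qquad Y_j=\frac1N\sum_{n=1}^N\xi_j(x_n)\phi(x_n),\qquad s_j(x)=\frac{\langle\mathcal L^{-1}\phi(x),Y_j\rangle}{\omega}.\tag{2}$$

**Lemma 1 (One iteration is a weighted vote).** Under (1), let $\hat{\mathcal S}_1,\dots,\hat{\mathcal S}_{\bar K}$ be the subspaces fitted in the first iteration. With probability at least $1-m^{-c}$ over the data and $U$, there are numbers $t_i$ such that, for all $i$ and $j$,
$$\Big|\frac{d}{2\bar K\theta^2\omega}\operatorname{dist}^2(x_i,\hat{\mathcal S}_j)-t_i+s_j(x_i)\Big|\le m^{-c}.$$

Up to near ties, the new label of $x_i$ is therefore $\arg\max_js_j(x_i)$.

Let $H=I-\mathbf 1\mathbf 1^T/\bar K$. Let $\hat\mu_k\in\mathbb R^{\bar K}$ be the mean of $s(x)$ over a fresh point $x$ of class $k$.

**Lemma 2 (The votes are Gaussian).** Under (1), there are deterministic $\Gamma\succeq0$ and $\tau_1,\dots,\tau_K\in[0,\Lambda^C]$ such that
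$$\Gamma\pi=0,\qquad\|\Gamma\|\le\Lambda^C,\qquad \mathbf c^T\Gamma\mathbf c\ge\Lambda^{-C}|\mathbf c|^2\quad\text{for }\mathbf c\perp\mathbf 1,\tag{3}$$
and the following holds. Let $\mu_1,\dots,\mu_K$ be centered and jointly Gaussian with $\mathbb E\mu_k\mu_l^T=\Gamma_{kl}H$. Let $\eta,\tilde\eta\sim\mathcal N(0,H)$ be independent of them and of each other. For fresh independent points $x,y$ of classes $k,l$, set
$$Z(U)=(\hat\mu_1,\dots,\hat\mu_K,s(x),s(y)),\qquad Z=(\mu_1,\dots,\mu_K,\ \mu_k+\tau_k\eta,\ \mu_l+\tau_l\tilde\eta).$$
Let $U'$ be an independent initialization, applied to the same data and the same $x,y$. Let $Z'$ be an independent copy of $Z$. Then
$$|\mathbb E\psi(Z(U),Z(U'))-\mathbb E\psi(Z,Z')|\le m^{-c}$$
for every $\psi$ whose partial derivatives of order at most three are bounded by one.

### 4.3 Discussion of Results

Lemma 2 says that each run gives all points of class $k$ a common random preference $\mu_k$, which does not vanish with $\theta$. The two terms of $\omega$ correspond to its two sources. The first is the slight bias of the random candidates toward some subspaces. The second is the sampling fluctuation in the composition of the initial clusters, which survives as $\theta\to0$.

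The individual runs need not be accurate. Theorem 2 allows $\bar K=2$ for any $K$, and for $K>2$ no run can then be correct. The iteration, however, is necessary.

**Proposition 2 (EKSS-0 has no scale-free guarantee).** Let $\sigma=0$. With probability at least $1-C\bar K^2NB\theta$, the co-association matrix of EKSS-0 equals a random matrix whose law does not depend on which points belong to which subspace.

Assumption (1) permits $K$, and the ratio of the noise level to the subspace separation, to grow like a small power of $d$. We have not optimized the exponents, and they do not give numerical guarantees at the problem sizes simulated in [1].

### 4.4 Additional Recovery Guarantees

Later iterations can produce almost empty clusters, for which [1, Algorithm 1] gives no rule. In this subsection, before each PCA step we discard every candidate whose cluster has fewer than $\kappa N$ points, where $\kappa\in(0,1/(2\Lambda))$ is fixed. Its points are reassigned in the next step.

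Fix $\Lambda$, $K$ and $\bar K$. Consider a sequence of models satisfying (1) in which $N\to\infty$, $\theta\to0$ at any rate, $\pi$ converges, and
$$\|P_k-P_l\|_F^2/(2\theta^2d)\to|z_k-z_l|^2$$
for some $z_1,\dots,z_K\in\mathbb R^{K-1}$. Call the weighted points $(z_k,\pi_k)$ *tie-free* if, for every partition of them, each point has a unique nearest centroid. Only a finite union of quadric hypersurfaces fails this condition.

**Theorem 3 (EKSS clusters correctly after further iterations).** Suppose the limit is tie-free, and fix $T\ge3$.

1. With probability tending to one, every cluster output by a run is a union of true clusters. If $\bar K=2$, then with probability tending to one no candidate is discarded.
2. Suppose that $\bar K\ge K$, or that each partition separating one $z_k$ from the rest is a fixed point of Lloyd's algorithm. Let $B\to\infty$, and let $q=N$ or $N_{\max}/2<q\le N_{\min}$. Then EKSS clusters all points correctly with probability tending to one.

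The proof shows that a run converges in law, along subsequences, to Lloyd's algorithm on $z_1,\dots,z_K$ from an explicit random start.

**Corollary 1 (Three runs beat exponentially many restarts).** In Example 1, let $\bar K=K$ be even, let $\vartheta\to0$, and let $N\vartheta^2/d\to\infty$. Assume (1) and fix $T\ge3$. A single run is correct with probability at most
$$\sqrt2\,\big(8/(3e)\big)^{K/4}+o(1),$$
whereas EKSS with $B=3$ and $q=N/K$ is correct with probability at least $1-4/K-o(1)$.

Since $8<3e$, restarting requires $e^{\Omega(K)}$ runs, even if an oracle selects the best one.

## 5. Conclusion

One KSS iteration turns small fluctuations in a random partition into a preference shared by each true cluster, and evidence accumulation extracts that preference at every angular scale.

Several cases remain open. Condition (R3) excludes subspaces that differ in only a few directions, and arrangements with widely different scales. We have assumed equal, known dimensions, and the requirement $N\gg d^2$ may not be sharp. Theorem 3 is asymptotic, omits $T=2$, and uses the discarding rule when $\bar K>2$.

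## Appendix: Proofs of Theoretical Results

Let $L=\Lambda\log(ND)$, and write $a\lesssim a'$ for $a\le L^Ca'$. The symbol $\varepsilon$ denotes $m^{-c}$, where $c$ may decrease from line to line. Since $C_0$ is chosen last, powers of $L$ can be absorbed into $\varepsilon$, and $e^{-cd}\le N^{-100}$. *Very likely* means with probability at least $1-N^{-10}$. We write $\mathbb E_k$ for expectation over a point of class $k$, and set
$$b=\omega/\sqrt d=\theta+\sqrt{d/N}.$$

Since $\|\bar P-P_k\|\le\theta$, Weyl's inequality gives $\|\Pi-\bar P\|\le\theta$, and so $\|\Pi-P_k\|\le2\theta$. In each class, the covariance of $w=(u,v)$ therefore has norm at most $C$ and trace at most $Cd$. It follows that $|w|\le C\sqrt d$ with probability at least $1-e^{-d}$, and that for every fixed $R$,
$$\langle R,\phi(x)-M_k\rangle\ \text{ has subexponential norm at most } C\|R\|_F.\tag{4}$$
Also $\|M_k\|\le2$, $\|M_k\|_F\le2\sqrt d$ and $\sum_k\pi_kM_k=0$. Applying (R3) to a difference of two classes and comparing with the rank gives $D-d\ge d/\Lambda^2$.

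The operator $\mathcal L$ is self-adjoint with spectrum in $[1/\Lambda,1]$. The formula $\mathcal L^{-1}R=\int_0^\infty e^{t\bar P}Re^{-t\bar P}dt$ also gives $\|\mathcal L^{-1}R\|\le\Lambda\|R\|$. By (R3), the matrix with entries $\gamma_{kl}=\langle\mathcal L^{-1}M_k,M_l\rangle$ satisfies
$$\gamma\pi=0,\qquad|\gamma_{kl}|\le4\Lambda d,\qquad|\gamma\mathbf c|\ge\mathbf c^T\gamma\mathbf c/|\mathbf c|\ge d|\mathbf c|/\Lambda^2\quad\text{for }\mathbf c\perp\mathbf 1.\tag{5}$$

### A. Proof of Proposition 1

Let $\delta'=\delta+N^{-1/2}$. In this proof, $O(\cdot)$ hides powers of $2/(\lambda\pi_{\min})$.

Let $G$ and $G^\star$ be the degree-normalized versions of $A$ and of the block matrix $(A^\star_{k(i)k(i')})$. The degrees of the block matrix lie in $[\lambda\pi_{\min}N,N]$ and are constant on classes. Hence the range of $G^\star$ is spanned by the class indicators, and its $K$ nonzero eigenvalues are at least $\lambda\pi_{\min}$. Rows of $G^\star$ have norm $O(N^{-1/2})$, and rows of $G-G^\star$ have norm $O(\delta'N^{-1/2})$.

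Let $G_K$ be the rank-$K$ truncation of $G$. Since $\|G_K-G^\star\|=O(\delta')$ and the ranks agree, the pseudoinverses satisfy $\|G_K^+-(G^\star)^+\|=O(\delta')$. Corresponding rows of the eigenprojections $GG_K^+$ and $G^\star(G^\star)^+$ therefore differ by $O(\delta'N^{-1/2})$.

Row $i$ of the second projection is the indicator of class $k(i)$ divided by $N_{k(i)}$. Rows of the first are isometric to the rows of the eigenvector matrix. The normalized rows thus lie within $O(\delta')$ of $K$ orthonormal vectors, one for each class. Farthest-point seeding picks one row from each class, and $K$-means returns the classes. ∎

### B. The Initial Partition

Let $Q_1,\dots,Q_{\bar K}$ be the projections onto the random candidates, with average $\bar Q$. Write $\hat x=x/|x|$. The variables $\hat x^TQ_j\hat x$ are independent $\mathrm{Beta}(d/2,(D-d)/2)$ with variance
$$\sigma_0^2=\frac{2d(D-d)}{D^2(D+2)}.$$
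Let $r_j(x)$ be their standardizations, which are log-concave and so have bounded densities. By symmetry, the $L^2$ projection of $\xi_j(x)$ onto their span is
$$\xi_j^{\rm lin}(x)=\alpha\,\hat x^T(Q_j-\bar Q)\hat x/\sigma_0,\qquad\alpha=\frac{\mathbb E\max_jr_j}{\bar K-1}\in[c/\bar K,\,C].$$
Put $\xi_j^{\rm res}=\xi_j-\xi_j^{\rm lin}$. By rotation invariance, there are functions $f$ and $f_*$ with
$$\mathbb E_U\xi_j(x)\xi_j(y)=f(\hat x^T\hat y),\qquad\mathbb E_U\xi_j^{\rm res}(x)\xi_j^{\rm res}(y)=f_*(\hat x^T\hat y).$$

**Lemma 3.** For $|t|\le1/2$ and $i=0,1,2$,
$$|f^{(i)}(t)|\lesssim(|t|+D^{-1/2})^{2-i},\qquad|f_*^{(i)}(t)|\lesssim(|t|+D^{-1/2})^{4-i}.$$

*Proof.* Let $J_p$ be the orthonormal polynomials of the Beta law. For fixed $Q$, the function $J_p(\hat x^TQ\hat x)$ is a spherical harmonic of degree $2p$. Indeed, averaging a polynomial of lower degree over the stabilizer of $Q$ gives a polynomial in $\hat x^TQ\hat x$ of degree less than $p$. Rotation invariance then yields
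$$\mathbb E\,J_p(\hat x^TQ\hat x)J_{p'}(\hat y^TQ\hat y)=\mathbf 1\{p=p'\}\,G_{2p}(\hat x^T\hat y),$$
where $G_n$ is the Gegenbauer polynomial of $\mathbb S^{D-1}$ with $G_n(1)=1$.

Expanding $\xi_j$ in products of the $J_p$ gives
$$f(t)=\sum_{|\mathbf p|\ge1}a_{\mathbf p}^2\prod_jG_{2p_j}(t),\qquad\sum_{\mathbf p} a_{\mathbf p}^2\le1,$$
where $|\mathbf p|=\sum_jp_j$. The function $f_*$ is the part of this sum with $|\mathbf p|\ge2$.

By Laplace's formula, the product equals $\mathbb E\prod_j(t+\sqrt{-1}\,\zeta_j\sqrt{1-t^2})^{2p_j}$, where the $\zeta_j$ are first coordinates of independent uniform points on $\mathbb S^{D-2}$. Let $\varrho$ be the largest modulus of the bases. Then
$$\varrho\le|t|+\max_j|\zeta_j|,\qquad1-\varrho^2\ge\tfrac34(1-\max_j\zeta_j^2).$$
For $n=2|\mathbf p|\ge n_0$ and $n_0\in\{2,4\}$, the $i$th derivative of the integrand is at most
$$Cn^i\varrho^{n-i}\le C\varrho^{n_0-i}(1-\varrho^2)^{-2}.$$
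Take expectations using the Cauchy–Schwarz inequality, and sum over $\mathbf p$. ∎

For independent data points $x,y$, every fixed $L^p$ norm of $\hat x^T\hat y$ is $O(d^{-1/2})$. Hence, for any function $\Phi$ that does not depend on $U$,
$$\mathbb E_U(\mathbb E_k\,\xi_j\Phi)^2=\mathbb E\,\Phi(x)\Phi(y)f(\hat x^T\hat y)\lesssim\mathbb E_k\Phi^2/d.\tag{6}$$
The same bound holds for $x\sim\mathcal N(0,\Pi/d)$. It also holds with $\xi_j$ replaced by a product $\xi_j\xi'_{j'}$ from two independent initializations, whose kernel is $f^2$.

Let $Y_j^0=\mathbb E[Y_j\mid U]$. By symmetry, $\mathbb E_k\hat x\hat x^T=\beta P_k+\beta'I$, with $\beta$ and $\beta'$ independent of $k$. We have $c/d\le\beta\le1/d$. To see the lower bound, write $\beta=\mathbb E[(x_{(1)}^2-x_{(D)}^2)/|x|^2]$ in an eigenbasis of $\Sigma_k$, and note that deleting these two coordinates from the denominator changes it by $O(d^{-2})$. Define
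$$W_k=\frac\beta\omega\sum_l\pi_l\gamma_{kl}(P_l-\Pi),\qquad\mu^0_{jk}=\alpha\langle Q_j-\bar Q,W_k\rangle/\sigma_0 .$$
Each $W_k$ is traceless, with $\|W_k\|\le\Lambda^Cd^{-1/2}$ and $\|W_k\|_F\le\Lambda^C$.

**Lemma 4.** We have $\mathbb E\|Y_j^0\|_F^2\lesssim b^2$ and $\mathbb E\big(\omega^{-1}\langle\mathcal L^{-1}M_k,Y_j^0\rangle-\mu_{jk}^0\big)^2\lesssim1/d$.

*Proof.* Choose orthonormal bases $V$ of the range of $\Pi$ and $V_l$ of $\mathcal S_l$ such that $V^TV_l\succeq0$. Then $\|V_l-V\|\le C\theta$. Couple the classes through standard Gaussian vectors $a$ and $\tilde a$:
$$x^{(0)}=Va/\sqrt d,\qquad x^{(l)}=V_la/\sqrt d+\sigma\tilde a/\sqrt D=x^{(0)}+\theta\delta_l .$$
The covariance of $\delta_l$ has norm at most $C/d$ and trace at most $C$. Let $\Delta_l=\xi_j(x^{(l)})-\xi_j(x^{(0)})$, define $\Delta_l^{\rm res}$ in the same way, and use primes for an independent copy of $(a,\tilde a)$.

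Let $t(\lambda,\lambda')$ be the cosine between $x^{(0)}+\lambda\delta_l$ and $x^{(0)\prime}+\lambda'\delta_l'$. Let $\iota$ be the largest absolute inner product between a member of $\{x^{(0)},\delta_l\}$ and a member of the primed pair. Its fixed $L^p$ norms are $O(d^{-1/2})$.

Outside an event of probability $Ce^{-cd}$, the interpolating vectors have norms between $1/2$ and $C$, and $|t|\le1/2$ on $[0,\theta]^2$. Moreover $t$, $\partial_\lambda t$, $\partial_{\lambda'}t$ and $\partial_\lambda\partial_{\lambda'}t$ are all $O(\iota)$. There $\mathbb E_U\Delta_l\Delta_l'$ is the integral of $\partial_\lambda\partial_{\lambda'}f(t)$ over $[0,\theta]^2$. On the exceptional event it is bounded by $4$. Lemma 3 gives
$$\|\mathbb E_U\Delta_l\Delta_l'\|_{L^2}\lesssim b^2/d,\qquad\|\mathbb E_U\Delta_l^{\rm res}\Delta_l^{{\rm res}\prime}\|_{L^2}\lesssim b^2/d^2.\tag{7}$$

Write $\phi_l=\phi(x^{(l)})$. With expectations over $(a,\tilde a)$,
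$$Y_j^0=\mathbb E\Big[\xi_j(x^{(0)})\sum_l\pi_l\phi_l\Big]+\sum_l\pi_l\mathbb E[\Delta_l(\phi_l-M_l)]+\sum_l\pi_l(\mathbb E\Delta_l)M_l .$$

For the first term, put $E_l=\Pi^\perp V_l/\theta$. Since $\sum_l\pi_lE_l(\Pi V_l)^T=0$ and $\|\Pi V_l-V\|\le C\theta$, we have $\|\sum_l\pi_lE_l\|\le C\theta$. For fixed $R$, the centered variable
$$\mathbb E\Big[\Big\langle R,\sum_l\pi_l\phi_l\Big\rangle\,\Big|\,a\Big]=a^T\Big(\sum_l\pi_lE_l^TR\,\Pi V_l\Big)a$$
therefore has $L^2$ norm at most $C\theta\|R\|_F$. By duality, the first term has Frobenius norm at most $C\theta$. By (6), its inner product with $R$ has $L^2(U)$ norm $\lesssim b\|R\|_F/\sqrt d$.

By (4), (7) and Cauchy–Schwarz, the second term obeys the same bound against $R$. Its mean squared Frobenius norm is $\lesssim b^2$, because $\|\langle\phi_l-M_l,\phi_l'-M_l\rangle\|_{L^2}\le Cd$.

For the third term, (7) gives $\|\mathbb E\Delta_l\|_{L^2(U)}\lesssim b/\sqrt d$. This completes the proof of the first claim.

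Now take $R=\mathcal L^{-1}M_k$. The first two terms contribute $\lesssim b$ in $L^2(U)$. So does the residual part of the third, since $\|\mathbb E\Delta_l^{\rm res}\|_{L^2(U)}\lesssim b/d$. Because $\gamma\pi=0$, the linear part of the third term contributes exactly $\omega\mu_{jk}^0$. Finally, $b/\omega=d^{-1/2}$. ∎

### C. Proof of Lemma 1

**Good initializations.** We claim that with probability $1-\varepsilon$ over $U$, for all $j$ and $l$,
$$\|Y_j^0\|_F\le m^{1/16}b,\qquad\|\mathbb E_l[\xi_jww^T]\|\lesssim d^{-1/8}.\tag{8}$$
The first bound follows from Lemma 4 and Markov's inequality.

For the second, write $x=\Sigma_l^{1/2}g$ with $g$ standard Gaussian. By (6), we may assume $|\mathbb E_l\xi_j|\le d^{-1/8}$. It remains to bound $\mathbb E\,\xi_j((e^Tg)^2-1)$ uniformly over unit vectors $e$.

With probability $1-e^{-cd}$, we have $\|P_lQ_j\|^2\le Cd/D$, and hence $\|\Sigma_l^{1/2}Q_j\Sigma_l^{1/2}\|\le C/D$. Resampling the coordinate $e^Tg$ then changes every $x^TQ_jx$ by $\lesssim1/D\lesssim\sigma_0/\sqrt d$, except with probability $1/d$. Apart from this exception, the label can change only if $|x|^2<1/2$ or $\min_{j\ne j'}|r_j-r_{j'}|\le L^Cd^{-1/2}$.

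The last event does not depend on $e$, and its probability over $(x,U)$ is $\lesssim d^{-1/2}$. For all but an $\varepsilon$ fraction of $U$, its conditional probability is at most $d^{-1/4}$. The resampled label is independent of $e^Tg$, so Cauchy–Schwarz proves (8).

**Perturbation of PCA.** Fix $U$ satisfying (8), and fix $j$. Relative to $\Pi$ and $\Pi^\perp$, write
$$\frac{d\bar K}N\sum_{x_n\in\text{cluster }j}x_nx_n^T=\begin{pmatrix}\mathsf A&\theta\mathsf B^T\\\theta\mathsf B&\mathsf C\end{pmatrix},\qquad\mathsf B=\bar KY_j+\frac1N\sum_n\phi(x_n).$$
Use a superscript $0$ for means given $U$, and $\delta$ for deviations from them. Thus $\mathsf B^0=\bar KY_j^0$.

By (8), $\|\mathsf B^0\|\lesssim d^{-1/8}$, and $\mathsf A^0,\mathsf C^0$ are within $\lesssim d^{-1/8}$ of the diagonal blocks of $\bar P+(\sigma^2d/D)I$. By the matrix Bernstein inequality [18], applied after truncating at $|w|\le C\sqrt d$, it is very likely that
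$$\|\delta\mathsf A\|,\ \|\delta\mathsf B\|,\ \|\delta\mathsf C\|\lesssim\sqrt{d/N}.$$

By (R2) and the Davis–Kahan theorem, $\hat{\mathcal S}_j$ is the graph of a matrix $\theta X$ of norm $\lesssim d^{-1/8}$. Invariance of this graph means that
$$X(\mathsf A+\theta^2\mathsf B^TX)-\mathsf CX=\mathsf B.\tag{9}$$
Define $X^0$ in the same way from the mean matrix. With the factor in parentheses held fixed, the left side of (9) is a linear map within $\lesssim d^{-1/8}$ of $\mathcal L$, for both matrix norms. Therefore
$$\|X^0-\mathcal L^{-1}\mathsf B^0\|_F\lesssim d^{-1/8}m^{1/16}b,\qquad\|X^0\|_F+\|X\|\lesssim m^{1/16}b,\qquad\|X^0\|+\|X\|\lesssim d^{-1/8}.$$

Let $\delta X=X-X^0$. Subtracting the two versions of (9) gives
$$\mathcal L_U(\delta X)=\delta\mathsf B-X\delta\mathsf A+\delta\mathsf CX-\theta^2X\delta\mathsf B^TX-\theta^2\delta X\,\mathsf B^{0T}\delta X,$$
where
$$\mathcal L_U(R)=R(\mathsf A^0+\theta^2\mathsf B^{0T}X^0)-(\mathsf C^0-\theta^2X^0\mathsf B^{0T})R.$$
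The map $\mathcal L_U$ does not depend on the data and is within $\lesssim d^{-1/8}$ of $\mathcal L$. Absorbing the last term gives $\|\delta X\|\lesssim\sqrt{d/N}$, and substituting back gives
$$\|\delta X-\mathcal L_U^{-1}\delta\mathsf B\|\lesssim m^{1/16}b\sqrt{d/N}.$$

**Evaluation at the data.** We pair the three parts of $X-\mathcal L^{-1}\mathsf B$ with $\phi(x_i)$. Each bound below is very likely.

- By (4), the part $X^0-\mathcal L^{-1}\mathsf B^0$ contributes $\lesssim d^{-1/8}m^{1/16}\omega$.
- Since $|u_i||v_i|\le Cd$, the part $\delta X-\mathcal L_U^{-1}\delta\mathsf B$ contributes $\lesssim m^{1/16}\omega d/\sqrt N$.
- In $(\mathcal L_U^{-1}-\mathcal L^{-1})\delta\mathsf B$, the summand of index $i$ contributes $\lesssim d^2/N$. Given $x_i$, the other summands contribute independent centered variables of subexponential norm $\lesssim d^{7/8}/N$. By Bernstein's inequality, their sum is $\lesssim d^{7/8}/\sqrt N$.

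Since $d/\sqrt N\le\min\{\omega,m^{-1/2}\}$ and $m\le d$, each contribution is at most $\varepsilon\omega$. Splitting $X=X^0+\delta X$ also gives
$$|Xu_i|^2+|X^Tv_i|^2\lesssim m^{1/8}b^2+d^2/N\le\varepsilon\omega.$$
Consequently,
$$\frac d{\theta^2}\operatorname{dist}^2(x_i,\hat{\mathcal S}_j)=(v_i-Xu_i)^T(I+\theta^2XX^T)^{-1}(v_i-Xu_i)=|v_i|^2-2\langle\phi(x_i),\mathcal L^{-1}\mathsf B\rangle+O(\varepsilon\omega).$$
Only the part $\bar KY_j$ of $\mathsf B$ depends on $j$. A union bound over $i$ and $j$ finishes the proof. ∎

### D. Proof of Lemma 2

Each coordinate of $Z(U)$ equals $\langle R,Y_j\rangle/\omega$, where $R$ is one of $\mathcal L^{-1}M_1,\dots,\mathcal L^{-1}M_K$, $\mathcal L^{-1}\phi(x)$ and $\mathcal L^{-1}\phi(y)$. We treat $Y_j-Y_j^0$ and $Y_j^0$ in turn.

**Sampling part.** Given $(U,U',x,y)$, this part is a sum of $N$ independent centered vectors. Their coordinates have unconditional $L^3$ norms $\lesssim d/(N\omega)\le N^{-1/2}$. Lindeberg's replacement argument substitutes a Gaussian vector with the same conditional covariance, at cost $\lesssim N^{-1/2}$.

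The function $\xi_j\xi_{j'}-H_{jj'}/\bar K$ is a linear combination of $\xi_j$ and $\xi_{j'}$. By (6) and $N\omega^2\ge d^2$, the conditional covariances are therefore as follows, up to $L^1$ errors $\lesssim d^{-1/2}$. Between the two initializations they are zero. Within one initialization they are
$$\frac{H_{jj'}}{\bar KN\omega^2}\Big(\sum_{p}\pi_p\langle R,M_p\rangle\langle R',M_p\rangle+\langle R,\mathcal CR'\rangle\Big),\qquad\mathcal C=\sum_p\pi_p\operatorname{Cov}_p(\phi).$$

By (4), $\|\mathcal C\|\le C$, and $\langle\mathcal L^{-1}\phi(x),M_p\rangle$ is within $\lesssim\sqrt d$ of $\gamma_{kp}$ in $L^2$. Also by (4), $\langle R,\mathcal CR'\rangle$ has $L^2$ norm $\lesssim d^{3/2}$ unless $R$ and $R'$ come from the same fresh point.

In that remaining case it is a quartic polynomial with gradient $\lesssim|w|^3$. The Gaussian Poincaré inequality bounds its standard deviation by $\lesssim d^{3/2}$. Let $\nu_k\in[0,\Lambda^Cd^2]$ be its mean in class $k$.

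Interpolating between Gaussian covariances, we may thus replace the sampling part, at cost $\lesssim d^{-1/2}$, by an independent Gaussian vector of the form $(Z,Z')$ with parameters
$$\Gamma^1=\frac{\gamma\operatorname{diag}(\pi)\gamma}{\bar KN\omega^2},\qquad\tau_k^2=\frac{\nu_k}{\bar KN\omega^2}.\tag{10}$$

**Mean part.** By Lemma 4 and (4), the contributions of $Y^0$ to $\hat\mu_k$ and to $s(x)$ are both within $\lesssim d^{-1/2}$ of $(\mu_{jk}^0)_j$ in $L^2$, and likewise for $s(y)$. It remains to show that the variables $F_k=\langle Q,W_k\rangle/\sigma_0$ are approximately jointly Gaussian for a uniform projection $Q$.

Give the Grassmannian the Frobenius metric. The traceless symmetric matrices form an irreducible representation of the orthogonal group, so each $F_k$ is a Laplace eigenfunction. Testing on $ee^T-I/D$ for a unit vector $e$ shows that the eigenvalue is $D$, and that $\mathbb EF_kF_l=\frac D{D-1}\langle W_k,W_l\rangle$. Integration by parts gives
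$$\mathbb EF_k\psi(F)=\sum_l\mathbb E\,\mathfrak s_{kl}\,\partial_l\psi(F),\qquad\mathfrak s_{kl}=\frac{\langle\nabla F_k,\nabla F_l\rangle}D=\frac{2\operatorname{tr}(QW_k(I-Q)W_l)}{D\sigma_0^2}.$$

The gradient of this trace has norm $\lesssim d^{-1/2}(\|QW_k\|_F+\|QW_l\|_F)$, whose mean square is $\lesssim1/D$. The Grassmannian satisfies a Poincaré inequality with constant $C/D$. Hence
$$\operatorname{Var}\mathfrak s_{kl}\lesssim(D^2\sigma_0^2)^{-2}\lesssim d^{-2}.$$
Gaussian interpolation bounds the cost of replacing $F$ by a Gaussian vector with the same covariance by
$$\frac12\sum_{k,l}\|\partial_{kl}\psi\|_\infty\,\mathbb E|\mathfrak s_{kl}-\mathbb E\mathfrak s_{kl}|\lesssim1/d.$$
Apply this to each of the $2\bar K$ independent candidates. The approximation follows, with
$$\Gamma=\Gamma^0+\Gamma^1,\qquad\Gamma_{kl}^0=\alpha^2\tfrac D{D-1}\langle W_k,W_l\rangle.$$

**Nondegeneracy.** The first two claims in (3) follow from (5) and the bounds on $W_k$. For $\mathbf c\perp\mathbf 1$, let $\mathbf a=\operatorname{diag}(\pi)\gamma\mathbf c$. By (5), $\mathbf a\perp\mathbf 1$ and $|\mathbf a|\ge d|\mathbf c|/\Lambda^3$. Condition (R3) gives
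$$\Big\|\sum_kc_kW_k\Big\|_F=\frac\beta\omega\Big\|\sum_la_lP_l\Big\|_F\ge\Lambda^{-C}\frac{\theta\sqrt d}\omega|\mathbf c|.$$
Together with (5) and (10), this yields
$$\mathbf c^T\Gamma\mathbf c\ge\Lambda^{-C}\,\frac{\theta^2d+d^2/N}{\omega^2}\,|\mathbf c|^2\ge\tfrac12\Lambda^{-C}|\mathbf c|^2.\qquad∎$$

### E. Proofs of Theorems 1 and 2

Let $p_k(\mu)\in\mathbb R^{\bar K}$ be the law of $\arg\max_j(\mu_k+\tau_k\eta)_j$ given $\mu$. Set
$$A^\star_{kl}=\mathbb E\langle p_k(\mu),p_l(\mu)\rangle .$$

**Positive definiteness.** Let $\varsigma_k^2=\Gamma_{kk}+\tau_k^2$. Applying (3) to the $k$th basis vector minus $\pi$ shows that $\varsigma_k\in[\Lambda^{-C},\Lambda^C]$.

By symmetry, the Hermite components of $p_k$ of degrees zero and one are $\mathbf 1/\bar K$ and $\alpha'\mu_k/\varsigma_k$. Here $\alpha'\ge c/\bar K$ is the expected maximum of $\bar K$ standard Gaussians, divided by $\bar K-1$. With $\tilde c_k=c_k/\varsigma_k$, orthogonality gives
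$$\mathbf c^TA^\star\mathbf c\ge\frac1{\bar K}\Big(\sum_kc_k\Big)^2+\alpha'^2(\bar K-1)\,\tilde{\mathbf c}^T\Gamma\tilde{\mathbf c}.$$
Write $\tilde{\mathbf c}=t\pi+\mathbf c'$ with $\mathbf c'\perp\mathbf 1$. By (3), the second term controls $|\mathbf c'|^2$. Since $\sum_kc_k=t\sum_k\pi_k\varsigma_k+\sum_k\varsigma_kc_k'$, the two terms together also control $t^2$. Hence $A^\star\succeq\Lambda^{-C}I$.

**Smoothing.** Let $\rho=m^{-c'}$, where $c'$ is small compared with the exponents in Lemmas 1 and 2. Let $\chi$ be a smooth nondecreasing function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. With $o_-=-1$ and $o_+=2$, put
$$\psi_\pm(s,s')=\sum_j\prod_{j'\ne j}\chi\Big(\frac{s_j-s_{j'}}\rho+o_\pm\Big)\chi\Big(\frac{s'_j-s'_{j'}}\rho+o_\pm\Big).$$
On the event of Lemma 1, the indicator that $x_i$ and $x_{i'}$ are co-clustered lies between $\psi_-$ and $\psi_+$, evaluated at $(s(x_i),s(x_{i'}))$. The means of $\psi_\pm(\mu_k+\tau_k\eta,\mu_l+\tau_l\tilde\eta)$ are within $\Lambda^C\rho$ of $A^\star_{kl}$.

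For either sign, define the data-dependent function
$$F(x,y)=\mathbb E_U\,\psi_\pm(s(x),s(y)).$$
Lemma 2, applied to $\psi_\pm$ and to $\psi_\pm\otimes\psi_\pm$, determines its first two moments. It shows that the mean squared difference between $F(x,y)$ and the corresponding Gaussian mean is $\lesssim\rho^{-3}\varepsilon$. Thus, with probability $1-\varepsilon$ over the data,
$$|\mathbb E_{x,y}F(x,y)-A^\star_{kl}|\le\varepsilon\quad\text{for all classes }k,l.\tag{11}$$
We must pass from this average to every pair of data points.

**A gradient bound.** Write $x=\Sigma_k^{1/2}g$, and take gradients in $g$. Then $|\nabla F|\lesssim\Theta(x)/\rho$, where
$$\Theta(x)=\max_j\sup_{|e|=1}\big(\mathbb E_U\langle e,\nabla s_j(x)\rangle^2\big)^{1/2}.$$
Bounding an operator norm by a Frobenius norm gives
$$\Theta(x)^4\le\Psi(x):=\sum_j\mathbb E_{U,U'}\langle\nabla s_j(x;U),\nabla s_j(x;U')\rangle^2 .$$

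We claim that $\mathbb E\Psi\lesssim1/d$, where the expectation is over $x$ and the data. The terms involving $Y_j^0$ contribute
$$\lesssim\omega^{-4}\,\mathbb E\|Y_j^0\|_F^2\;\mathbb E\|Y_j\|_F^2\lesssim1/d,$$
by Lemma 4, the independence of $U$ and $U'$, and $\mathbb E\|Y_j\|_F^2\lesssim b^2+d^2/N\lesssim\omega^2$.

For the remaining term, let $h_n=\nabla\langle\mathcal L^{-1}\phi(x),\phi(x_n)\rangle$. Given $(U,U',x)$, let $a_n$ and $a_n'$ be the centered versions of $\xi_j(x_n)h_n/(N\omega)$ and $\xi_j'(x_n)h_n/(N\omega)$. By independence, the conditional expectations satisfy
$$\mathbb E\Big\langle\sum_na_n,\sum_na_n'\Big\rangle^2\le\Big(\sum_n\mathbb E\langle a_n,a_n'\rangle\Big)^2+\sum_n\mathbb E\langle a_n,a_n'\rangle^2+2\sum_{n\ne n'}\mathbb E\langle a_n,a_{n'}'\rangle^2 .$$
Every fixed $L^p$ norm of $|h_n|$ is $\lesssim d$. After averaging over $(U,U',x)$, the first term is $\lesssim1/d$ by (6), and the second is $\lesssim1/N$.

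For the third, the directional derivative $\partial_e\phi(x)$ has nuclear norm at most $C|e||w|$. By (4) and $\|\mathcal L^{-1}M_l\|\le2\Lambda$, this gives $\mathbb E_{x_n}\langle e,h_n\rangle^2\lesssim|e|^2|w|^2$. The third term therefore averages to $\lesssim N^2d^3/(N\omega)^4\le1/d$. This proves the claim.

With probability $1-\varepsilon$ over the data, we now have $\mathbb E_k\Psi\le d^{-1/2}$ for every $k$. Take $p=10\log N$. Since $\Psi$ is a polynomial of degree four in $g$, Gaussian hypercontractivity gives $\|\Psi\|_{L^p}\le Cp^2\|\Psi\|_{L^1}$, and hence
$$\|\Theta\|_{L^p}\lesssim d^{-1/8}.\tag{12}$$
The Gaussian inequality $\|F-\mathbb EF\|_{L^p}\le C\sqrt p\,\||\nabla F|\|_{L^p}$ of [19] then shows that a fresh pair very likely satisfies $|F-\mathbb E_{x,y}F|\lesssim d^{-1/8}/\rho$.

**Deleting two points.** Suppose that all $|w_n|\le C\sqrt d$. Deleting the terms $i$ and $i'$ from (2) changes $Y_j$ by at most $Cd/N$ in Frobenius norm, for every $U$. It therefore changes
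$$s(x)\ \text{ by }\lesssim|w|^2/\sqrt N,\qquad\Theta(x)\ \text{ by }\lesssim|w|/\sqrt N.\tag{13}$$
In particular, $F(x_i,x_{i'})$ and $\mathbb E_{x,y}F$ change by $\lesssim m^{-1/2}/\rho$. Also, (12) implies a bound of the same form after deletion.

The event that this last bound holds is independent of $(x_i,x_{i'})$, which is a fresh pair for the deleted version of $F$. A union bound over pairs, together with (11), gives
$$|F(x_i,x_{i'})-A^\star_{k(i)k(i')}|\le\varepsilon\quad\text{for all }i\ne i',$$
with probability $1-\varepsilon$.

**Conclusion.** By Markov's inequality, for all but an $\varepsilon$ fraction of data sets, the event of Lemma 1 has conditional probability at least $1-\varepsilon$. Every co-clustering probability, given the data, is then within $\varepsilon$ of $A^\star_{k(i)k(i')}$. Hoeffding's inequality for the $B$ runs and a union bound prove Theorem 1. Proposition 1 then gives Theorem 2. ∎

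### F. Proof of Proposition 2

On a great circle, two candidates almost surely tie in at most four points. The label therefore changes at most $2\bar K^2$ times along the circle. By rotation invariance, two points at angle $\vartheta$ receive different labels with probability at most $\bar K^2\vartheta/\pi$.

In the coupling of Lemma 4, replace each data point by its counterpart $x^{(0)}$. This moves it through an angle of at most $C\theta$, and the new points are i.i.d. regardless of their classes. A union bound over points and runs completes the proof. ∎

### G. Proof of Theorem 3

Constants in this proof may depend on $\Lambda$ and $\kappa$. It suffices to work along subsequences on which $\Gamma$ and $\tau$ converge. By (R3), the points $z_k$ are affinely independent.

**The first iteration.** Let $\hat p_k$ be the vector of label frequencies in class $k$ after one iteration. For a bounded smooth $\psi$ with bounded derivatives, expand the square of
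$$\frac1{N_k}\sum_{i:\,k(i)=k}\psi(s(x_i))-\mathbb E_\eta\psi(\hat\mu_k+\tau_k\eta).$$
By (13), each off-diagonal term may be evaluated at fresh points, where Lemma 2 shows that its mean tends to zero. The displayed difference therefore tends to zero in $L^2$.

Sandwich the label indicators between such functions, as in Appendix E, and apply Lemmas 1 and 2. It follows that the arrays $\hat p$ of two independent runs on the same data converge jointly in law to independent copies of $p(\mu)$.

**Each later iteration is a Lloyd step.** With probability tending to one, the data have the following four properties.

(a) Every subset $I$ of a class $k$ satisfies $\|\sum_{i\in I}\Omega_i\|_F\le CN$, where $\Omega_i=w_iw_i^T-\mathbb E_kww^T$.

Indeed, $\|\mathbb E\,\Omega_i\otimes\Omega_i\|\le C$, and very likely $\|\Omega_i\|_F\le Cd$. Since $N\ge d^2L$, the matrix Chernoff bound [18] gives $\|\sum_i\Omega_i\otimes\Omega_i\|\le CN$. Now apply Cauchy–Schwarz.

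(b) Every subset $I$ satisfies $\|\sum_{i\in I}w_iw_i^T\|\le C(d+|I|\log(eN/|I|))$.

This follows from the norm bound for Gaussian matrices and a union bound over subsets.

(c) Every subset with $|I|\ge\kappa N$ satisfies $\sum_{i\in I}u_iu_i^T\succeq cN\Pi$.

For small $c''$, every slab $\{|e^Tu|\le c''\}$ with $e$ a unit vector in the range of $\Pi$ has probability at most $\kappa/4$. Slabs have VC dimension $O(d)$, so each contains at most $\kappa N/2$ points. See [7] for sharp forms of (b) and (c).

(d) Uniformly over $i$ and over convex combinations $M=\sum_l\lambda_lM_l$ and $z=\sum_l\lambda_lz_l$,
$$|v_i-Mu_i|^2/d=|z_{k(i)}-z|^2+\sigma^2(1-d/D)/\theta^2+o(1).$$

The right side is the mean of the left, because $(\Pi V_k)^T\Pi V_k=I+O(\theta^2)$ and $\|M_k-M_l\|_F^2/d\to|z_k-z_l|^2$. Only boundedly many quadratic forms per point are involved, and each concentrates.

Now consider any cluster with at least $\kappa N$ points. Define its blocks $\mathsf A,\mathsf B,\mathsf C$ as in Appendix C. By (b) and (c), $\mathsf A\succeq c\Pi$, $\|\mathsf B\|\le C$ and $\|\mathsf C\|\le C\theta^2$. Its PCA subspace is therefore the graph of $\theta X$, and (9) gives $\|X-\mathsf B\mathsf A^{-1}\|=O(\theta^2)$.

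Let $M$ and $z$ be the convex combinations weighted by the class proportions of this cluster. By (a), $\|X-M\|_F=o(\sqrt d)$, so (b) gives $\sum_i|(X-M)u_i|^2=o(Nd)$. By (d), all but $o(N)$ points of the data set satisfy
$$\operatorname{dist}^2(x_i,\operatorname{graph}\theta X)/\theta^2=|z_{k(i)}-z|^2+\sigma^2(1-d/D)/\theta^2+o(1).\tag{14}$$

Suppose further that the cluster differs from a union of classes by $o(N)$ points. Then (b) and the concentration of the class covariances give $\|X-M\|=o(1)$, and (14) holds for every point.

The limiting process is thus Lloyd's algorithm on the weighted points $z_k$, started from the fractional assignment $p(\mu)$, with clusters of mass below $\kappa$ discarded.

**The limiting process has no ties.** We first check that $\nu_k\asymp d^2$. The variance of a product of centered jointly Gaussian variables is at least the product of their variances. Since $\mathcal L$ tends to the identity, this gives
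$$\nu_k\ge\pi_k\|\operatorname{Cov}_k(u)\|_F^2\,\|\operatorname{Cov}_k(v)\|_F^2-o(d^2).$$
Both squared norms are at least $cd$. For the second, use $\operatorname{Cov}_k(v)\succeq M_kM_k^T$ and $\|M_k\|_F^2\ge cd$, which follows from (R3). By (10), the limits $\tau_k$ are either all zero or all positive.

By (3), $\mu$ has a positive density on the linear space
$$\Big\{\mu:\ \sum_j\mu_{jk}=0\text{ for all }k,\quad\sum_k\pi_k\mu_{jk}=0\text{ for all }j\Big\}.$$
For a nonconstant map $\mathfrak a:[K]\to[\bar K]$, this space contains
$$\mu^{\mathfrak a}_{jk}=\mathbf 1\{\mathfrak a(k)=j\}-\sum_{l:\,\mathfrak a(l)=j}\pi_l .$$
As $t\to\infty$, $p(t\mu^{\mathfrak a})$ tends to the hard assignment $\mathfrak a$.

If all $\tau_k=0$, then $p(\mu)$ is almost surely a partition, and tie-freeness applies. If all $\tau_k>0$, the cluster masses and centroids are real analytic in $\mu$. No mass is identically $\kappa$, because it equals $1/\bar K$ at $\mu=0$. No $z_k$ is identically equidistant from centroids $j$ and $j'$, as one sees by letting $\mathfrak a$ send $k$ to $j$ and all other classes to $j'$. These coincidences therefore have probability zero.

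In both cases, (14) shows that all but $o(N)$ points follow the limiting process at iteration two. Tie-freeness and the stronger form of (14) then show that every point follows it at iterations $3,\dots,T$. This proves the first claim of part 1.

When $\bar K=2$, the identity $\sum_k\pi_k\mu_k=0$ gives each cluster initial mass at least $1/(2\Lambda)>\kappa$. A Lloyd step with two distinct centroids never empties a cluster, since each centroid is a convex combination of the $z_k$. This proves the second claim.

**Consensus.** Two runs are asymptotically independent. Hence the conditional law of a run's output, given the data, converges in probability to the law of the limiting assignment $\mathfrak a_T$. As $B\to\infty$, the entries of $A$ converge uniformly, in probability, to
$$A^\star_{kl}=\mathbb P\{\mathfrak a_T(k)=\mathfrak a_T(l)\}.$$

Every nonconstant Lloyd fixed point $\mathfrak a$ has positive probability, because $\mu$ may fall near $t\mu^{\mathfrak a}$ for large $t$. The partition into singletons is always a fixed point. Under either hypothesis of part 2, each class is therefore alone in its cluster with probability at least some $p_0>0$. It follows that
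$$A^\star_{kk}=1,\qquad A^\star_{kl}\le1-p_0\quad(k\ne l),\qquad\mathbf c^TA^\star\mathbf c\ge p_0\max_kc_k^2 .$$

For $q=N$, apply Proposition 1. For $N_{\max}/2<q\le N_{\min}$, thresholding leaves no false connections. Any two points of one class share a neighbor, so the connected components are exactly the classes, and spectral clustering returns them. ∎

### H. Proof of Corollary 1

The points $z_k$ form a regular simplex. The squared distance from $z_k$ to the centroid of a set $I$ is proportional to $1-1/|I|$ if $k\in I$, and to $1+1/|I|$ otherwise. Every partition is thus a strict Lloyd fixed point.

By (10), $\tau\to0$, and by symmetry $\Gamma$ is a multiple of $I-\mathbf 1\mathbf 1^T/K$. The limiting output of a run is therefore
$$\mathfrak a(k)=\arg\max_j\,(G_{jk}-\bar G_j),$$
where $G$ is a $K\times K$ standard Gaussian matrix with row means $\bar G_j$.

**One run.** Success requires $\mathfrak a(1),\dots,\mathfrak a(K/2)$ to be distinct. Without the centering, this event would have probability
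$$\prod_{i<K/2}(1-i/K)\le2(2/e)^{K/2}.$$
In each row, centering changes the covariance of the first $K/2$ entries by halving one eigenvalue. The likelihood ratio therefore has second moment $(4/3)^{K/2}$. Cauchy–Schwarz gives the bound $\sqrt2\,(8/(3e))^{K/4}$.

**Three runs.** Distinct columns of the centered matrix have correlation $-1/(K-1)$. The Hermite expansion of the argmax indicators gives
$$\mathbb P\{\mathfrak a(k)=\mathfrak a(l)\}\le\frac1K+\frac1{K-1}\Big(1-\frac1K\Big)=\frac2K .$$
Some pair of classes is merged in all three runs with probability at most $\binom K2(2/K)^3+o(1)\le4/K+o(1)$. Otherwise, outside an event of probability $o(1)$, the entries of $A$ equal one within classes and are smaller between classes. Thresholding at $q=N/K$ then leaves exactly the true clusters. ∎
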